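# The Incremental Gauss-Newton Algorithm with Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the Extended Kalman Filter with stepsize (EKF-S), an incremental Gauss-Newton method that adds a term $\delta_kI$ to its matrix in the $k$th cycle. On underdetermined problems, the existing global convergence theorem requires $\delta_k$ to stay away from zero. We ask how fast $\delta_k$ may vanish. For real analytic residuals, bounded iterates, and the parameter rules of Moriyama, Yamashita and Fukushima, we show that all cluster points are stationary if $\delta_k$ is at least a constant multiple of $(\log(k+1))^{-2}$. The exponent 2 is best possible: for every $p>2$, the choice $\delta_k=(\log(k+1))^{-p}$ produces a nonstationary cluster point for some polynomial problem and some stepsizes allowed by the rule. If $\delta_k=O(k^{-\gamma})$ with $\gamma>0$, this can happen even with unit stepsizes. In particular, the standard EKF has bounded iterates with a nonstationary cluster point on a polynomial problem in five variables, from an open set of starting points.

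## 1 Introduction

This paper is concerned with the least squares problem

$$
\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12\|g_i(x)\|^2,\qquad x\in\mathbb R^n, \tag{1}
$$

where the data blocks $g_i:\mathbb R^n\to\mathbb R^{n_i}$ are real analytic. Polynomial models and sigmoid neural networks are of this type.

The Extended Kalman Filter (EKF) treats one data block at a time and scales its steps by the accumulated Gauss-Newton matrix. Bertsekas [3] proved that the cluster points of bounded EKF iterates are stationary under a rank assumption on the Jacobians. Moriyama, Yamashita and Fukushima [9] added a stepsize $\alpha_k\ge1$ and a regularization term $\delta_kI$ in every cycle, and proved global convergence of the resulting method, EKF-S. Gürbüzbalaban, Ozdaglar and Parrilo [5] later obtained a linear rate under a gradient growth condition.

The convergence theorem of [9] assumes that the Gauss-Newton matrices of one cycle, together with $\delta_kI$, have a uniformly positive definite sum. If there are fewer equations than unknowns, this forces $\inf_k\delta_k>0$. The test problems of [9] are of this kind, with 40 equations and more than 100 unknowns. The standard EKF, on the other hand, has $\delta_k=0$ for $k\ge2$. It is therefore natural to ask whether the regularization is needed for stationarity of the cluster points, and how fast it may tend to zero.

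We obtain the following answers, all for bounded iterates and parameters obeying the rules of [9].

- If $\delta_k\ge\delta(\log(k+1))^{-2}$ for some $\delta>0$, then all cluster points are stationary, with no rank assumption (Theorem 1).
- If $\delta_k=O(k^{-\gamma})$ for some $\gamma>0$, then this conclusion fails on a polynomial problem with $\alpha_k\equiv1$. For the standard EKF it fails from an open set of starting points (Theorem 2).
- If $\delta_k=\delta(\log(k+1))^{-p}$ with $p>2$, then it fails on a polynomial problem for suitably chosen admissible stepsizes (Theorem 3).

Thus, for $\delta_k=\delta(\log(k+1))^{-p}$ with $p\ge0$, stationarity holds for all analytic problems and all admissible parameters if and only if $p\le2$.

The proof of Theorem 1 uses the Łojasiewicz inequality [7]. Its use for descent methods is well established [1], as are logarithmic rates for diminishing stepsizes [10] and the absorption of summable errors into the objective [6]. The usual angle condition is not available here, because the condition numbers of the matrices may be unbounded.

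Counterexamples are known for related methods. Mascarenhas [8] showed that the Gauss-Newton method with line search can diverge, with stepsizes tending to zero and an objective having Lipschitz second derivatives. Dai [4] gave a polynomial example for the BFGS method. The closest in spirit is the example of Anagnostides, Panageas, Patris and Sandholm [2] for constrained follow-the-regularized-leader dynamics. There, as here, an oscillation creates a gradient in an extra coordinate, and accumulated information keeps the method from following it. Their objective is $C^\infty$, and they prove that analyticity excludes the failure for their method. For EKF it does not. Our fast transitions are modelled on the relaxation oscillations of van der Pol [11].

The paper is organized as follows. Section 2 states the algorithm. Section 3 gives the assumptions and a descent estimate, which Section 4 uses to prove global convergence. Section 5 describes a construction that turns a slow oscillation into nonstationary cluster points, and Section 6 derives the two counterexamples from it. Section 7 concludes.

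Throughout, $\nabla g_i$ is the $n\times n_i$ transposed Jacobian. The cycle index is a superscript on vectors and matrices and a subscript on scalars. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Algorithm

We recall the method of [9].

**Extended Kalman Filter with stepsize (EKF-S)**

**Step.0** Choose $x_1^1\in\mathbb R^n$ and $\delta_1>0$. Set $H_0^1:=\delta_1I$ and $k:=1$.

**Step.1** Choose $\lambda_k\in(0,1]$ and $\alpha_k\ge1$. For $i=1,\dots,m$, set

$$
H_i^k:=\lambda_kH_{i-1}^k+\nabla g_i(x_i^k)\nabla g_i(x_i^k)^T,\qquad
x_{i+1}^k:=x_i^k-\alpha_k(H_i^k)^{-1}\nabla f_i(x_i^k). \tag{2}
$$

**Step.2** Choose $\delta_{k+1}\ge0$. Set $x_1^{k+1}:=x_{m+1}^k$ and $H_0^{k+1}:=H_m^k+\delta_{k+1}I$. Increase $k$ by one and go to Step.1.

The *standard EKF* is the case $\alpha_k\equiv\lambda_k\equiv1$ with $\delta_k=0$ for $k\ge2$. We write

$$
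x^k=x_1^k,\quad H^k=H_m^k,\quad d^k=x^{k+1}-x^k,\quad t_k=\frac{\alpha_k}{k},\quad e_k=\frac{(d^k)^TH^kd^k}{\alpha_k}. \tag{3}
$$

**Lemma 1** [9, Lemma 2] *We have $H^kd^k=-\alpha_kh^k$, where*

$$
h^k=\sum_{i=1}^m\lambda_k^{m-i}\Big(\nabla f_i(x_i^k)+\frac1{\alpha_k}\nabla g_i(x_i^k)\nabla g_i(x_i^k)^T(x^k-x_i^k)\Big).
$$

The next lemma lets us prescribe the initial matrix in the counterexamples.

**Lemma 2** *Let $m=1$, $\lambda_k\equiv1$, $\alpha_1=1$ and $A\succeq0$. Let $\{x^k\}$ be generated from a polynomial residual $g$, but with $H_0^1=\delta_1I+A$.*

*(a) There is a polynomial residual on $\mathbb R^{n+1}$ for which EKF-S, with the same parameters and the initial matrix $\delta_1I$, generates $(x^1,1),(x^2,0),(x^3,0),\dots$. The gradient of its objective at $(x,0)$ is $(\nabla f(x),0)$.*

*(b) If $\delta_k=0$ for $k\ge2$, there is an invertible matrix $T$, independent of $x^1$, such that EKF-S for the residual $g(T\,\cdot)$ with the initial matrix $\delta_1I$ generates $\{T^{-1}x^k\}$.*

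**Proof :** (a) Take

$$
\tilde g(x,\tau)=\big(g(x),\ \tau A^{1/2}(x-x^1),\ \tau+\delta_1\tau(2-\tau)\big). \tag{4}
$$

At $(x^1,1)$ the gradient is $(\nabla f(x^1),1+\delta_1)$ and the Gauss-Newton matrix is $\operatorname{diag}(\nabla g\nabla g^T+A,1)$. Hence the first step leads to $(x^2,0)$. At $\tau=0$ the gradient is $(\nabla f,0)$, and the Gauss-Newton matrix is block diagonal with first block $\nabla g\nabla g^T$. The claim follows by induction.

(b) Choose $T$ with $T^T(\delta_1I+A)T=\delta_1I$. By induction, the new matrices are $T^TH^kT$ and the new steps are $T^{-1}d^k$. **QED**

## 3 Assumptions and Lemmas

We use the assumptions of [9], except for the one on uniform positive definiteness.

**Assumption 1** *The points $x_i^k$ lie in a compact convex set $X$, and $L>0$ is a Lipschitz constant of every $\nabla f_i$ on $X$.*

**Assumption 2** *For a fixed $\eta\in(0,1)$, we have $1\le\alpha_k\le\max(1,\alpha_k^*)$. Here $\alpha_k^*=0$ if $d^k=0$, and otherwise*

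$$
\alpha_k^*=\frac{1-\eta}{L}\,\frac{(d^k)^TH^kd^k}{S_k\|d^k\|+\frac m2\|d^k\|^2},\qquad S_k=\sum_{i=2}^m\|x_i^k-x^k\|.
$$

**Assumption 3** *The sequences $\{k(1-\lambda_k^m)\}$ and $\{\delta_k\}$ are bounded.*

**Lemma 3** *Let Assumptions 1–3 hold. Put $\kappa_k=(\log(k+1))^2$ and suppose that $\delta_k\ge\delta/\kappa_k$ for some $\delta>0$. Then*

$$
\|d^k\|^2\le C\kappa_kt_ke_k. \tag{5}
$$

*Moreover, there are a number $f_\infty$ and a positive sequence $R_k\to0$ such that $R_k=f(x^k)-f_\infty+O(k^{-1/2})$ and*

$$
R_k-R_{k+1}\ge c\big(e_k+t_k\|\nabla f(x^k)\|^2+k^{-3/2}\big). \tag{6}
$$

**Proof :** By Assumption 3, the products $\prod_{k/2\le l\le k}\lambda_l^m$ are bounded away from zero. Keeping only the terms $\delta_jI$ with $k/2\le j\le k$ in $H_i^k$ gives the lower bound in

$$
\frac{ck}{\kappa_k}I\preceq H_i^k\preceq CkI.
$$

The upper bound holds because each cycle adds a bounded matrix. These bounds give (5). Since $\alpha_k^*\le2\|H^k\|/(mL)$, they also give

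$$
\frac1k\le t_k\le C,\qquad S_k+\|d^k\|\le C\kappa_kt_k,\qquad e_k=-(h^k)^Td^k\ge ct_k\|h^k\|^2 .
$$

By the definition of $h^k$,

$$
\|\nabla f(x^k)-h^k\|\le\frac Ck+LS_k+\frac{CS_k}{\alpha_k}\le LS_k+\frac{C\kappa_k}{k}. \tag{7}
$$

As $\nabla f$ has Lipschitz constant $mL$ on $X$, it follows that

$$
f(x^{k+1})-f(x^k)\le-e_k+L\Big(S_k\|d^k\|+\frac m2\|d^k\|^2\Big)+\frac{C\kappa_k}{k}\|d^k\|. \tag{8}
$$

By (5), the last term is at most $\eta e_k/2+C\kappa_k^3/k^2$. We consider two cases.

*Case 1: $\alpha_k>1$.* By Assumption 2, $d^k\ne0$ and the middle term of (8) is at most $(1-\eta)e_k$. Since $e_k\le\|h^k\|\|d^k\|$, this also gives $LS_k\le\|h^k\|$.

*Case 2: $\alpha_k=1$.* The middle term is at most $C\kappa_k^2/k^2$, and $LS_k\le C\kappa_k/k$.

In both cases (7) gives $\|\nabla f(x^k)\|\le2\|h^k\|+C\kappa_k/k$. Hence $t_k\|\nabla f(x^k)\|^2\le Ce_k+C\kappa_k^2/k^2$, and for some constant $C_1$,

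$$
f(x^{k+1})-f(x^k)\le-c\big(e_k+t_k\|\nabla f(x^k)\|^2\big)+C_1k^{-3/2}.
$$

The nonnegative sequence $f(x^k)+(C_1+1)\sum_{j\ge k}j^{-3/2}$ therefore decreases strictly to a limit $f_\infty$. Let $R_k$ be its distance from this limit. **QED**

We also need the Łojasiewicz inequality. The form below follows from the local one by a finite covering of $X\cap\{f=f_\infty\}$, since the exponent can always be increased.

**Lemma 4** [7] *Let $f$ be real analytic, $X$ compact and $f_\infty\in\mathbb R$. There are $\theta\in(\frac12,1)$ and $C,\varepsilon>0$ such that $|f(x)-f_\infty|^\theta\le C\|\nabla f(x)\|$ whenever $x\in X$ and $|f(x)-f_\infty|\le\varepsilon$.*

## 4 Global Convergence Analysis

**Theorem 1** *Let the $g_i$ be real analytic and let Assumptions 1–3 hold. If $\delta_k\ge\delta(\log(k+1))^{-2}$ for some $\delta>0$ and all $k$, then $\nabla f(x^k)\to0$. Hence every cluster point of $\{x^k\}$ is stationary.*

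**Proof :** By Lemmas 3 and 4, for large $k$ we have $R_k^{2\theta}\le C(\|\nabla f(x^k)\|^2+k^{-1/2})$. Since $t_k\ge1/k$, (6) gives $R_k-R_{k+1}\ge cR_k^{2\theta}/k$. By convexity,

$$
R_{k+1}^{1-2\theta}-R_k^{1-2\theta}\ge(2\theta-1)R_k^{-2\theta}(R_k-R_{k+1})\ge\frac ck .
$$

Thus $R_k\le C(\log k)^{-q}$ for large $k$, where $q=1/(2\theta-1)>1$. In particular $\sum_kR_k/k<\infty$, and summation by parts shows that

$$
\sum_k\log(k+1)\,(R_k-R_{k+1})<\infty .
$$

On the other hand, (5) and (6) give

$$
\|\nabla f(x^k)\|\,\|d^k\|\le C\log(k+1)\sqrt{t_k\|\nabla f(x^k)\|^2e_k}\le C\log(k+1)\,(R_k-R_{k+1}).
$$

So the last term in the inequality

$$
\|\nabla f(x^{k+1})\|^2\ge\|\nabla f(x^k)\|^2-2mL\|\nabla f(x^k)\|\,\|d^k\|
$$

is summable, and the bounded sequence $\|\nabla f(x^k)\|^2$ converges. Its limit is zero, because (6) implies $\sum_k\|\nabla f(x^k)\|^2/k<\infty$. **QED**

## 5 Construction of Nonstationary Cluster Points

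From now on, $m=1$ and $\lambda_k\equiv1$. Fix integers $r>N\ge2$. Let $g^0(z)$ be a polynomial residual, where $z$ has two distinguished coordinates $w$ and $y$, and put $f^0=\frac12\|g^0\|^2$. We add two scalar variables and define, for $x=(z,u,v)$,

$$
g(x)=\big(g^0(z),\ v,\ 1+P(x)\big), \tag{9}
$$

$$
P=w^r\Big(\frac{u^4}4-\frac{u^2}2-yu\Big)+v\psi^2,\qquad\psi=u^3-u-y .
$$

In the examples, $w$ tends to zero while $y$ oscillates. The variable $u$ sits in a shallow double well tilted by $y$, and must repeatedly jump from one well to the other. During a jump, $\partial f/\partial v\approx\psi^2$ is not small. However, $H^k$ is much larger in the direction $v$ than in the direction $u$, so the jump ends before $v$ can react.

We start the counter at a large integer $k_0$, and take the initial matrix $\delta_1I+A$ with $A=\operatorname{diag}(B^{k_0-1},0,k_0-1)\succeq0$. Lemma 2 will remove $A$ at the end. For $k\ge k_0$ the iteration is

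$$
H^kd^k=-\alpha_k\nabla f(x^k),\qquad H^k=\operatorname{diag}(B^k,0,k)+\Delta_kI+E^k, \tag{10}
$$

where

$$
B^k=B^{k-1}+\nabla g^0(z^k)\nabla g^0(z^k)^T,\qquad
\Delta_k=\sum_{j=1}^{k-k_0+1}\delta_j,\qquad
E^k=\sum_{j=k_0}^k\nabla P(x^j)\nabla P(x^j)^T .
$$

We define $t_k$ and $e_k$ by (3) with this counter.

**In Sections 5 and 6, all constants are independent of $k_0$, and $o(1)$ means a quantity that tends to zero as $k_0\to\infty$, uniformly in the iteration index.** The initial points will satisfy $w_{k_0}=o(1)$, $|u_{k_0}|\le3$ and $|v_{k_0}|\le w_{k_0}^{r+1}$. Consider the following conditions at an index $j$.

- **(C1)** $\|z^j\|\le2$, $\ j^{-1/(8r)}\le w_j\le2w_{k_0}$, and $|f^0(z^j)-\frac12|\le Cw_j^N$.
- **(C2)** $B^j\succeq cjw_j^{r-N}I$ and $\sum_{i=k_0}^jw_i^{2r-2}\le Cjw_j^{2r-2}$.
- **(C3)** $1\le\alpha_j\le\min(j^{1/4},C\Delta_j)$ and $\Delta_j\le jw_j^{4r-2N+3}$.
- **(C4)** $-t_j/(4r)-e_j\le w_{j+1}/w_j-1\le e_j$.

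**Lemma 5** *Let $k_0$ be sufficiently large, independently of $k$. Suppose that (C1)–(C3) hold for $k_0\le j\le k$, and (C4) for $k_0\le j<k$. Then $\sum_{j=k_0}^ke_j=o(1)$. For $k_0\le j\le k$, we have $|u_j|\le3$, $v_j=o(w_j^r)$, $\|d^j\|=o(1)$, and*

$$
\frac1j(B^j+\Delta_jI)(z^{j+1}-z^j)=-t_j\nabla f^0(z^j)+O\big(w_j^{r-1}(t_j+e_j)\big). \tag{11}
$$

**Proof :** We use induction. Assume that

$$
|u_j|\le3,\qquad|v_j|\le w_j^r/200 \tag{12}
$$

for $k_0\le j\le l$, where $l\le k$. We prove the assertions up to $l$, and show that (12) holds at $l+1$ if $l<k$. Subscripts $u$ and $v$ on functions denote partial derivatives.

*(i) Descent.* By (C1)–(C3),

$$
H^j/\alpha_j\succeq\operatorname{diag}(j^{1/2}I,\ c,\ j^{1/2}). \tag{13}
$$

Since $\nabla f(x^j)=O(1)$ and $f_u(x^j)=O(w_j^r)$, we get $e_j=O(j^{-1/2}+w_j^{2r})=O(w_j^{2r})$ and $\|d^j\|^2=O(e_j)=o(1)$. On the segment from $x^j$ to $x^{j+1}$, both $w$ and $v$ are $o(1)$. So $\nabla^2f=O(1)$ and $f_{uu}=o(1)$ there, and (13) gives $\nabla^2f\preceq H^j/\alpha_j$. Consequently

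$$
f(x^{j+1})\le f(x^j)-e_j/2 .
$$

As $f(x^j)=1+O(w_j^N)$ and $e_l=O(w_l^{2r})$, we obtain $\sum_{j=i}^le_j=O(w_i^N+w_l^N)=o(1)$. By (C4), this implies $w_j\le2w_i$ for $i\le j\le l$. Hence $\sum_{j=i}^le_j=O(w_i^N)$.

Put $\bar e_j=e_j/w_j^{N-1}$. The indices with $w_j\in(2^{-a-1},2^{-a}]$ contribute $O(2^{-a})$ to $\sum\bar e_j$, as we see by taking $i$ to be the first of them. Summing over the integers $a$ gives

$$
\sum_{j=k_0}^l\bar e_j=O(w_{k_0})=o(1). \tag{14}
$$

*(ii) The matrix $E^j$.* We have $f_u=(1+P)P_u$ and $P_u=\psi\,(w^r+2v(3u^2-1))$. By (12), $P_u(x^j)$ has the sign of $\psi_j$, and $|P_u(x^j)|\ge w_j^r|\psi_j|/2$. The Cauchy–Schwarz inequality gives $\alpha_jf_u(x^j)^2\le H^j_{uu}e_j$, so

$$
\alpha_jP_u(x^j)^2\le2H^j_{uu}e_j .
$$

The entry $H^j_{uu}=\Delta_j+\sum_{i\le j}P_u(x^i)^2$ is nondecreasing in $j$. Thus $H^j_{uu}\le\Delta_j+o(1)H^j_{uu}$, and we obtain

$$
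H^j_{uu}\le2\Delta_j,\qquad\alpha_j\psi_j^2\le16\,\Delta_jw_j^{N-1-2r}\,\bar e_j. \tag{15}
$$

Using (C3), (14), the boundedness of $\psi_i$, and $w_i\ge w_j/2$ for $i\le j$, we deduce

$$
t_j\psi_j^2=O(w_j^{2r-N+2}\bar e_j),\qquad E^j_{vv}=\sum_{i\le j}\psi_i^4=O(jw_j^{2r-N+2}). \tag{16}
$$

Since $0\preceq E^j\preceq H^j$, every coordinate $a$ satisfies

$$
|(E^jd^j)_a|\le\big(E^j_{aa}\,jt_je_j\big)^{1/2}. \tag{17}
$$

Now $\nabla_zP(x^j)=O(w_j^{r-1})$, so (C2) gives $E^j_{aa}=O(jw_j^{2r-2})$ for each coordinate $a$ of $z$. The $z$-rows of (10), together with (17), yield (11).

*(iii) The variable $v$.* The $v$-row of (10) is

$$
(j+\Delta_j)(v_{j+1}-v_j)=-\alpha_j\big(v_j+(1+P(x^j))\psi_j^2\big)-(E^jd^j)_v .
$$

By (16), (17) and $\Delta_j=o(j)$,

$$
v_{j+1}=\big(1-(1+o(1))t_j\big)v_j+O\big(w_j^{r+1/2}(t_j+\bar e_j)\big).
$$

For $j<k$, (C4) gives $(w_j/w_{j+1})^r\le1+t_j/3+O(e_j)$. Thus $V_j=|v_j|/w_j^r$ satisfies

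$$
V_{j+1}\le(1-t_j/2)V_j+o(1)\,t_j+O(\bar e_j).
$$

Since $V_{k_0}=o(1)$, (14) shows that $V_j=o(1)$ for $j\le\min(l+1,k)$.

*(iv) The variable $u$.* Let $J$ denote the coordinates $(z,v)$, and omit the index $j$ on $H$. Eliminating the $J$-rows of (10) shows that $u_{j+1}-u_j$ is a positive multiple of

$$
-f_u+H_{uJ}H_{JJ}^{-1}\nabla_Jf .
$$

By the Cauchy–Schwarz inequality, (15), (C2) and (C3),

$$
|H_{uJ}H_{JJ}^{-1}\nabla_Jf|^2\le H_{uu}\,\nabla_Jf^TH_{JJ}^{-1}\nabla_Jf=O(w_j^{3r-N+3})=o(w_j^{2r}).
$$

If $|u_j|\ge2$, then $\psi_j$ has the sign of $u_j$ and $|\psi_j|\ge4$. In that case $f_u$ has this sign too and $|f_u|\ge w_j^r$, so $u$ moves toward zero. Since $\|d^j\|=o(1)$, we have $|u_{j+1}|\le3$ in all cases. This completes the induction. **QED**

**Lemma 6** *Let $k_0$ be sufficiently large and let (C1)–(C4) hold for all $j\ge k_0$. Suppose that there are index intervals $[k_1,k_2]$, with $k_1$ arbitrarily large, such that*

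$$
y_{k_1}\le-0.9,\qquad y_{k_2}\ge0.9,\qquad y_j\ge y_i-0.1\quad(k_1\le i\le j\le k_2).
$$

*Then $\{x^k\}$ is bounded and $\limsup_{k\to\infty}\|\nabla f(x^k)\|\ge1/20$.*

**Proof :** Boundedness follows from (C1) and Lemma 5. Also $f_v(x^j)=\psi_j^2+o(1)$. It therefore suffices to find an index with $|\psi_j|\ge1/4$ in each interval.

Suppose there is none. Then $u^3-u<-0.65$ at $k_1$ and $u^3-u>0.65$ at $k_2$, so $u_{k_1}<-1$ and $u_{k_2}>1$. The steps are $o(1)$, so the interval contains indices $i<j$ with $u_i=-\frac12+o(1)$ and $u_j=\frac12+o(1)$. At these indices $u^3-u$ equals $\frac38+o(1)$ and $-\frac38+o(1)$, respectively. Hence $y_i\ge\frac18-o(1)$ and $y_j\le-\frac18+o(1)$, which contradicts $y_j\ge y_i-0.1$. **QED**

## 6 Counterexamples

It remains to choose $g^0$ so that $y$ oscillates. Both choices exploit the fact that $B^k$ is built from past Jacobians.

### 6.1 Unit Stepsize

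For small $\mu>0$, put

$$
K=\begin{pmatrix}2&(1-2\mu)^{-1}\\(1-2\mu)^{-1}&(1-4\mu)^{-1}\end{pmatrix}.
$$

Given a symmetric $2\times2$ matrix $\Gamma$, consider the linear system $Z'=\mathcal AZ$ for $Z=(\zeta,Y)\in\mathbb R^2\times\mathbb R^2$ defined by

$$
\zeta'=K^{-1}(2\mu Y-\Gamma\zeta)+(2\mu\zeta_1,0)^T,\quad
Y_1'=\zeta_2-(1-\mu)Y_1,\quad
Y_2'=\zeta_2-(1-3\mu)Y_2. \tag{18}
$$

It will describe the iterates in the time $s=\log k$.

**Lemma 7** *For every sufficiently small $\mu>0$, there is a symmetric $\Gamma$ such that $\exp(s\mathcal A)$ is bounded for $s\ge0$ and (18) has a periodic solution $Z^*$ with $\zeta_2^*(s)=\cos\omega s$ for some $\omega>0$.*

**Proof :** For $|\vartheta|\le\frac12$, take

$$
\Gamma_{11}=4\mu,\qquad\Gamma_{12}=\frac\mu{1-2\mu}+\frac\mu{1-\mu},\qquad\Gamma_{22}=\frac{2\mu}{1-3\mu}+\vartheta\mu^2 .
$$

Eliminating $Y$, we see that a number $\chi$ near zero is an eigenvalue of $\mathcal A$ exactly when $M(\chi)\zeta=0$ for some $\zeta\neq0$, where

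$$
M(\chi)=\begin{pmatrix}2\chi&\dfrac{\chi}{1-2\mu}+\Gamma_{12}-\dfrac{2\mu}{\chi+1-\mu}\\[3mm]\dfrac{\chi-2\mu}{1-2\mu}+\Gamma_{12}&\dfrac{\chi}{1-4\mu}+\Gamma_{22}-\dfrac{2\mu}{\chi+1-3\mu}\end{pmatrix}.
$$

As $\mu\to0$, uniformly in $\vartheta$ and in bounded $\hat\chi\in\mathbb C$,

$$
\mu^{-4}\det M(\mu^2\hat\chi)\to\det\begin{pmatrix}2\hat\chi&\hat\chi+1\\\hat\chi-1&\hat\chi+\vartheta\end{pmatrix}=\hat\chi^2+2\vartheta\hat\chi+1 .
$$

By Rouché's theorem, for small $\mu$ there is a unique zero $\hat\chi(\vartheta)$ within $1/4$ of $-\vartheta+\mathrm i\sqrt{1-\vartheta^2}$. It is simple, so it depends continuously on $\vartheta$. Its real part has opposite signs at $\vartheta=\pm\frac12$. Hence for some $\vartheta$ the matrix $\mathcal A$ has eigenvalues $\pm\mathrm i\omega$ with $0<\omega=O(\mu^2)$.

As $\mu\to0$, $\mathcal A$ tends to a triangular matrix with eigenvalues $0,0,-1,-1$. So the other two eigenvalues have negative real parts, and $\exp(s\mathcal A)$ is bounded. Finally, $M_{11}(\mathrm i\omega)\ne0$, so an eigenvector for $\mathrm i\omega$ has $\zeta_2\ne0$. Normalize it by $\zeta_2=1$ and take the real part of the corresponding solution. **QED**

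**Theorem 2** *Let $m=1$, $\alpha_k\equiv\lambda_k\equiv1$ and $\delta_1>0$.*

*(a) If $0\le\delta_k=O(k^{-\gamma})$ for some $\gamma>0$, there are a polynomial residual on $\mathbb R^6$ and a starting point for which $\{x^k\}$ is bounded and $\limsup_k\|\nabla f(x^k)\|>0$.*

*(b) For the standard EKF, there is a polynomial residual $g:\mathbb R^5\to\mathbb R^6$ of degree at most 10 for which the same conclusion holds from every point of a nonempty open set.*

**Proof :** We may assume $\gamma<1$. Fix $\mu<\min(1/48,\gamma/23)$ and $\Gamma$ as in Lemma 7. Let $N=2$, $r=6$ and $z=(w,b,y)$, and define

$$
\Phi=\tfrac12\mu w^2+\tfrac12(b,w^2y)\,\Gamma\,(b,w^2y)^T,\qquad Q=2\Phi-w^2-b^2-(b+w^2y)^2,
$$

$$
g^0(z)=\big(w,\ b,\ b+w^2y,\ 1+Q/2\big).
$$

Then $f^0=\frac12+\Phi+Q^2/8$, and the residual (9) has degree 10. Put $\zeta=(b/w^2,y)^T$. For bounded $\zeta$ we have $Q=O(w^2)$ and $\nabla Q=(O(w),O(w^2),O(w^4))$. Therefore

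$$
\nabla f^0=\big(\mu w+O(w^3),\ \ w^2(\Gamma\zeta)_1+O(w^4),\ \ w^4(\Gamma\zeta)_2+O(w^6)\big), \tag{19}
$$

$$
\nabla g^0(\nabla g^0)^T=\begin{pmatrix}1+O(w^2)&2wy+O(w^3)&2w^3y+O(w^5)\\ *&2+O(w^4)&w^2+O(w^6)\\ *&*&w^4+O(w^8)\end{pmatrix}, \tag{20}
$$

where stars denote symmetric entries. Define $\beta_k$, $Y^k$ and a symmetric matrix $K^k$ by

$$
\frac{B^k}k=\begin{pmatrix}\beta_k&2w_kY_1^k&2w_k^3Y_2^k\\ *&K_{11}^k&w_k^2K_{12}^k\\ *&*&w_k^4K_{22}^k\end{pmatrix}, \tag{21}
$$

and put $Z^k=(\zeta^k,Y^k)$. Choose the initial data so that

$$
w_{k_0}=k_0^{-\mu},\quad\beta_{k_0}=1,\quad K^{k_0}=K,\quad Z^{k_0}=Z^*(\log k_0),\quad u_{k_0}=v_{k_0}=0. \tag{22}
$$

We prove by induction that

$$
|j^\mu w_j-1|+|\beta_j-1|+\|K^j-K\|+\|Z^j-Z^*(\log j)\|\le0.01 \tag{23}
$$

and (C4) hold for all $j\ge k_0$. Assume (23) for $j\le k$ and (C4) for $j<k$.

*The conditions of Lemma 5.* Dividing the last row and column of $B^j/j$ by $w_j^2$ gives $\operatorname{diag}(\beta_j,K^j)+O(w_j)$, which is uniformly positive definite. So $B^j\succeq cjw_j^4I$. At $j=k_0$, this also shows that the matrix $B^{k_0-1}$ determined by (22) is positive semidefinite. The other parts of (C1)–(C3) follow from $w_j\asymp j^{-\mu}$ and $\delta_1\le\Delta_j=O(j^{1-\gamma})$, since $4r-2N+3=23$. Thus Lemma 5 applies.

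*The steps.* Put

$$
\varepsilon_j=w_j\Big(\frac1j+e_j\Big),\qquad\rho_j=\frac{w_{j+1}-w_j}{w_j},\qquad\sigma^j=\Big(\frac{b_{j+1}-b_j}{w_j^2},\ y_{j+1}-y_j\Big)^T .
$$

Then $\sum_{j=i}^k\varepsilon_j=O(w_i)$. Summing the first entry of (20) gives $\beta_j=1+O(w_j^2)$. Divide the rows of (11) by $w_j$, $w_j^2$ and $w_j^4$. By (19),

$$
\left[\begin{pmatrix}1&0\\2Y^j&K^j\end{pmatrix}+O(w_j^2)\right]\begin{pmatrix}\rho_j\\\sigma^j\end{pmatrix}=-\frac1j\begin{pmatrix}\mu\\\Gamma\zeta^j\end{pmatrix}+O(\varepsilon_j).
$$

The matrix on the left has a bounded inverse. Hence, for $j\le k$,

$$
\rho_j=-\frac\mu j+O(\varepsilon_j),\qquad K^j\sigma^j=\frac1j(2\mu Y^j-\Gamma\zeta^j)+O(\varepsilon_j). \tag{24}
$$

This proves (C4) at $k$, and shows that $\zeta^{k+1}=\zeta^k+o(1)$.

*The matrix $K^j$.* Summing $\log(1+\rho_j)$ gives

$$
w_i=w_j\,(j/i)^\mu\big(1+O(w_i)\big),\qquad k_0\le i\le j\le k+1 .
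$$

In particular, $j^\mu w_j=1+o(1)$. By (20)–(22), the entries $K_{12}^j$ and $K_{22}^j$ are given, with $a=2$ and $a=4$ respectively, by

$$
j^{a\mu-1}\Big(\frac{k_0^{1-a\mu}}{1-a\mu}+\sum_{k_0<i\le j}i^{-a\mu}+O\big(j^{1-(a+1)\mu}\big)\Big)=\frac1{1-a\mu}+O(w_j).
$$

Also $K_{11}^j=2+O(w_j)$. Thus $K^j=K+O(w_j)$ and $\beta_j=1+O(w_j^2)$ for $j\le k+1$.

*The vector $Z^j$.* We have $\zeta_1^{j+1}=(\zeta_1^j+\sigma_1^j)(1+\rho_j)^{-2}$ and $\zeta_2^{j+1}=\zeta_2^j+\sigma_2^j$. By (20) and (21),

$$
(j+1)Y_1^{j+1}=\frac{jY_1^j}{1+\rho_j}+y_{j+1}+O(w_j^2),\qquad
(j+1)Y_2^{j+1}=\frac{jY_2^j}{(1+\rho_j)^3}+y_{j+1}+O(w_j^2).
$$

Substituting (24) and $K^j=K+O(w_j)$, and using $j^{-2}\le\varepsilon_j$, we obtain

$$
Z^{j+1}=\Big(I+\frac{\mathcal A}j\Big)Z^j+O(\varepsilon_j)=\exp\Big(\mathcal A\log\frac{j+1}j\Big)Z^j+O(\varepsilon_j).
$$

Since $\exp(s\mathcal A)$ is bounded and $\sum\varepsilon_j=o(1)$, it follows that $Z^{k+1}=Z^*(\log(k+1))+o(1)$. So the left side of (23) is $o(1)$ at $k+1$, which completes the induction.

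We have shown that $y_k=\cos(\omega\log k)+o(1)$. Lemma 6 applies to the intervals on which the cosine increases from $-1$ to $1$, and Lemma 2(a) proves (a).

The argument is unchanged if the equalities (22) hold only up to errors of size $w_{k_0}^7$. With $B^{k_0-1}$ kept fixed, it therefore applies to all starting points in a neighborhood of $x^{k_0}$. Lemma 2(b) now proves (b). **QED**

### 6.2 Sharpness of the Exponent

To reach the threshold of Theorem 1, we let $w$ decay logarithmically and produce the oscillation with occasional large stepsizes.

**Theorem 3** *Let $p>2$, $\delta>0$ and $\eta\in(0,1)$. Let $m=1$, $\lambda_k\equiv1$ and $\delta_k=\delta(\log(k+1))^{-p}$. There are a polynomial residual on $\mathbb R^5$, a starting point and stepsizes such that Assumptions 1–3 hold and $\limsup_k\|\nabla f(x^k)\|>0$.*

**Proof :** Choose an integer $N\ge10$ with $p(N-3)>2N+11$, and put $r=N+2$. Let $z=(w,y)$, let $T_r$ be the Taylor polynomial of degree $r$ of $Q\mapsto\sqrt{1+Q}$ at zero, and define

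$$
\xi=w(9-y^2),\qquad Q=\frac{2w^N}N-w^2-\xi^2,\qquad g^0(z)=\big(w,\ \xi,\ T_r(Q)\big).
$$

The polynomial $T_r(Q)^2-1-Q$ is divisible by $Q^{r+1}$. Hence, for bounded $y$,

$$
f^0=\tfrac12+w^N/N+O(w^{2r+2}),\qquad\nabla f^0=(w^{N-1},0)^T+O(w^{2r+1}).
$$

With $D(w)=\operatorname{diag}(1,w)$, we also have

$$
\nabla g^0(\nabla g^0)^T=D(w)\big(G(y)+O(w^2)\big)D(w),\qquad
G(y)=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\begin{pmatrix}9-y^2\\-2y\end{pmatrix}\begin{pmatrix}9-y^2\\-2y\end{pmatrix}^T. \tag{25}
$$

For $s=\pm1$, the matrix $G(s)$ is positive definite and

$$
G(s)^{-1}(1,0)^T=(1,4s)^T. \tag{26}
$$

Start from $w_{k_0}=\frac12(\log k_0)^{-1/(N-3)}$, $y_{k_0}=1$ and $u_{k_0}=v_{k_0}=0$, with $B^{k_0}=k_0\nabla g^0(z^{k_0})\nabla g^0(z^{k_0})^T$. Setting $z^j=z^{k_0}$ for $j<k_0$, we can regard $B^k/k$ as the average of the matrices (25) at $z^1,\dots,z^k$.

*The stepsizes.* The iteration proceeds in stages, which carry alternating signs $s=1,-1,1,\dots$. The first stage begins at $k_0$. For a stage beginning at $k'$, put $\bar w=w_{k'}$ and $k''=\lceil\exp(\bar w^{3-N})\rceil$.

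- In the *slow phase* $k'\le k<k''$, we use $\alpha_k=1$.
- In the *fast phase*, which begins at $k''$, we use $\alpha_k=k^{1/4}$. It ends at the first index with $sy_k\le-1$, where the next stage begins.

Fix a small $\varepsilon>0$. We prove by induction on $k$ that (C4) holds for $j<k$, and that the following statements hold for all indices $j\le k$, including the endpoints of the phases.

(I) In a slow phase, $|w_j/\bar w-1|+|y_j-s|\le\varepsilon$.

(II) In a fast phase, $0.4\le w_j/\bar w\le1.1$, $|y_j|\le1.1$ and $j-k''\le(k'')^{4/5}$. At its end, $w_j/\bar w\le0.6$.

*The conditions of Lemma 5.* Let $\varrho\bar w$ be the initial value of $w$ in the preceding stage, with $\varrho=2$ for the first stage. By (II), $\varrho\in[\frac53,\frac52]$ and $\log k'=(\varrho\bar w)^{3-N}+o(1)$. Hence

$$
k''\ge(k')^{10},\qquad w_k\asymp(\log k)^{-1/(N-3)}. \tag{27}
$$

This gives (C1) and the second part of (C2). Next,

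$$
\Delta_k/k=O((\log k)^{-p})=O\big(w_k^{p(N-3)}\big),\qquad 4r-2N+3=2N+11.
$$

Moreover, $\Delta_k\ge\delta_1$ always, and $\Delta_k\ge k^{1/2}$ in fast phases. So (C3) holds.

The indices that lie in fast phases or before the preceding stage number $O(k^{4/5})$. They contribute $O(k^{-1/5})=o(\bar w^2)$ to $B^k/k$, and also $\Delta_k/k=o(\bar w^2)$. By (25) and (I), the matrix

$$
\hat B^k=\frac1kD(\bar w)^{-1}(B^k+\Delta_kI)D(\bar w)^{-1}
$$

is therefore within $O(\varepsilon)+o(1)$ of a convex combination of $G(s)$ and $D(\varrho)G(-s)D(\varrho)$. For small $\varepsilon$ it is bounded and uniformly positive definite. This gives the first part of (C2).

Lemma 5 now applies. With $\nu_k=t_kw_k^{N-1}/\bar w\asymp t_k\bar w^{N-2}$, equation (11) becomes

$$
\begin{pmatrix}(w_{k+1}-w_k)/\bar w\\y_{k+1}-y_k\end{pmatrix}=-\nu_k\left[(\hat B^k)^{-1}\begin{pmatrix}1\\0\end{pmatrix}+o(1)\right]+o(e_k). \tag{28}
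$$

The first component in the brackets is positive and bounded, and $\nu_k=o(t_k)$. So (C4) holds at $k$.

*Slow phases.* The steps are $o(1)$, so the stopping rule gives $y_{k'}=s+o(1)$. In particular, errors in $y$ do not accumulate from stage to stage. The sum of the $\nu_j$ in the phase is $O(\bar w^{N-2}\log k'')=O(\bar w)$. Summing (28) gives

$$
w_{k+1}=\bar w(1+o(1)),\qquad y_{k+1}=s+o(1), \tag{29}
$$

which preserves (I).

*Fast phases.* By (27) and (II), all but $O(k^{4/5})$ of the indices up to $k$ belong to the current slow phase. So (29) gives $\hat B^k=G(s)+o(1)$. Put $\Theta_{k+1}=\sum_{j=k''}^k\nu_j$. By (26) and (28),

$$
\frac{w_{k+1}}{\bar w}=1-(1+o(1))\Theta_{k+1}+o(1),\qquad sy_{k+1}=1-(4+o(1))\Theta_{k+1}+o(1). \tag{30}
$$

The stopping rule implies $\Theta_{k+1}\le\frac12+o(1)$, with $\Theta_{k+1}=\frac12+o(1)$ at the end of the phase. Each $\nu_j$ is at least $c(k'')^{-3/4}\bar w^{N-2}$. By (27), the phase therefore ends within $o((k'')^{4/5})$ steps. Together with (30), this preserves (II) and completes the induction.

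Since $\Theta_k$ increases within a fast phase, (30) shows that the fast phases with $s=-1$ satisfy the hypothesis of Lemma 6. Lemma 2(a) then gives a polynomial problem on $\mathbb R^5$ with bounded iterates and $\limsup_k\|\nabla f(x^k)\|>0$.

*The stepsize rule.* Assumption 3 is clear, and Assumption 2 needs checking only in fast phases. The iterates lie in a box $X$ independent of $k_0$. Since $\|A\|=O(k_0)$, we can take $L=O(k_0)$ for the residual (4). Moreover, $d^k\ne0$, because $\partial f/\partial w=w_k^{N-1}(1+o(1))$ at $x^k$. In a fast phase $k\ge k_0^{10}$, and hence

$$
\alpha_k^*\ge\frac{2(1-\eta)\Delta_k}{L}\ge\frac{ck^{1/2}}{k_0}\ge k^{1/4}=\alpha_k .
$$

**QED**

## 7 Conclusion

We have shown that, for analytic problems with bounded iterates, the uniform positive definiteness assumed in [9] can be replaced by regularization of order $(\log k)^{-2}$. The exponent cannot be increased if all stepsizes permitted by the rule are allowed. Without regularization after the first cycle, the standard EKF can have nonstationary cluster points even on a polynomial problem.

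The counterexamples are asymptotic in nature, and they have nonzero residuals and unbounded level sets. Two questions remain open. For $\alpha_k\equiv1$, our results place the critical decay of $\delta_k$ between $(\log k)^{-2}$ and the powers $k^{-\gamma}$, but do not locate it. Also, the particular backtracking procedure of [9] is covered by Theorem 1 but not by the counterexamples, and it may tolerate faster decay.
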